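# The Exact Byzantine Fault-Tolerance of Norm-Based Gradient-Filters for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The comparative gradient clipping (CGC) filter of Gupta and Vaidya rescales the workers' stochastic gradients after looking only at their 2-norms. We ask how many Byzantine workers can be tolerated by *any* filter that looks only at norms, and whether the 2-norm is the right one. For every regression data set and every norm we determine the threshold exactly. Below it, normalizing the gradients succeeds. Above it, a single attack defeats all such filters for exponentially many iterations. The best norm for a given data set can be approximated by linear programming. Over all data sets and norms in dimension $d$, the largest tolerable fraction is $(1+o(1))/\sqrt d$, and in the plane it is exactly $2/5$. With mini-batches, tolerating a constant fraction requires a batch size linear in $d$.

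## 1 Introduction

We work in the synchronous model of Gupta and Vaidya [7], which has a master, $n$ workers, and $m$ data points $(x_i,Y_i)\in\mathbb R^d\times\mathbb R$ with

$$Y_i=\langle x_i,w^*\rangle+\xi_i,\qquad i=1,\dots,m.$$

Here $\xi_i$ is noise, and data points may be repeated. The master seeks $w^*$ inside a known compact convex set $\mathcal W$. The cost $Q_i(w)=\frac12(\langle x_i,w\rangle-Y_i)^2$ has gradient

$$\nabla Q_i(w)=\big(\langle x_i,w-w^*\rangle-\xi_i\big)\,x_i. \tag{1}$$

In each iteration of parallelized stochastic gradient descent (SGD), every worker reports (1) at the current estimate for an independent, uniformly random index $i$.

### 1.1 Problem of Byzantine Failures

Up to $f<n/2$ workers are Byzantine and may report anything. The CGC filter shortens the $f$ longest reports to the length of the next longest, and then averages. The guarantee in [7] requires

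$$\frac fn<\frac1{1+2\mu/\lambda}, \tag{2}$$

where $\mu=\max_i\|x_i\|^2$, $\|\cdot\|$ is the 2-norm, and $\lambda$ is the least eigenvalue of $\Sigma=\frac1m\sum_i x_ix_i^T$. Since $d\lambda\le\operatorname{tr}\Sigma\le\mu$, this fraction is at most $1/(2d+1)$.

CGC bases its decisions on just one number per worker. Even so, much is left to choose. The master could clip at another level, discard some reports, search the list of norms for anomalies, or measure length in a different norm. How much fault-tolerance can these choices provide?

### 1.2 Summary of Contribution

Write $X=(x_1,\dots,x_m)$. For a norm $N$ on $\mathbb R^d$ with dual norm $N_*$, define

$$\gamma(X,N)=\min_{N_*(u)=1}\ \frac1m\sum_{i=1}^m\frac{|\langle u,x_i\rangle|}{N(x_i)},\qquad \alpha^*(X,N)=\frac{\gamma(X,N)}{1+\gamma(X,N)}. \tag{3}$$

Our main result, Theorem 1, is that $\alpha^*(X,N)$ is the exact threshold on $f/n$ for filters based on $N$. The impossibility half holds even for randomized filters that remember the past and are tailored to the data.

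Theorem 2 optimizes the threshold over norms, and Theorem 3 optimizes it over both norms and data. Theorem 4 extends the impossibility to mini-batches and local steps.

Theorem 5 locates CGC within this class. The factor 2 in (2) can be removed. However, for a fixed data distribution and large $n$, no norm takes CGC beyond $1/(d+1)$.

### 1.3 Related Work

Norm-based filters include CGC [7], elimination of the longest gradients [4, 6], and normalization [17]. These works give sufficient conditions for particular filters. The condition in [6] is dimension-free, but the error guaranteed there is proportional to the standard deviation of an honest gradient. In regression, that deviation can be of order $\sqrt d\,\|w-w^*\|$ even without noise.

The closest lower bound is due to Hoang [8]. For large samples of rotation-invariant features in high dimension, he shows that a ratio $13/\sqrt d$ of poisoned to honest points can make any model stationary under fixed-threshold clipping or the geometric median. He suggests that the obstruction may extend to other rules. He also bounds the mean of a unit vector chosen from a uniformly random $b$-dimensional subspace by $1150\sqrt{b\ln(1+b)/d}$.

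Our lower bound covers every norm-based filter, every norm and every data set, and it is exact. For rotation-invariant features and the 2-norm, the critical ratio is asymptotically $\sqrt{2/(\pi d)}$. For batches we obtain $\sqrt{b/d}$ with no distributional assumption. The geometric median lies outside our class.

In robust statistics, the breakdown point of generalized M-estimators is known to decay with dimension [13], and least absolute deviations with weights $1/\|x_i\|$ arises as a minimax estimator of that type [14]. The positive half of Theorem 1 is a stochastic-gradient form of this idea. The new part is the converse for arbitrary joint functions of the norms. An attack that disguises gradient norms was tested experimentally in [6], and limits of rules that ignore worker identities were studied in [10].

The geometric tools behind Theorem 3 are known: a trace inequality of Garling and Gordon [3], the bound on projection constants in [1], and the use of equiangular lines as extremal examples [5, 11]. We show that they determine a fault-tolerance threshold.

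## 2 Parallelized SGD With a Norm-Based Gradient-Filter

Fix a norm $N$ and an initial estimate $w^0\in\mathcal W$. An *$N$-filter* performs iteration $t$ as follows.

**S1:** The master collects the $n$ reports, replacing missing ones by $0$. It lists them as $g_1^t,\dots,g_n^t$ in a fresh uniformly random order and forgets who sent them.

**S2:** The master chooses weights $c_1^t,\dots,c_n^t\ge0$. These may be any function of the norms $N(g_1^t),\dots,N(g_n^t)$, the complete lists of earlier iterations, and private randomness. The function may depend on the data set, and even on $w^*$. With step-size $\eta_t$ and Euclidean projection $[\,\cdot\,]_{\mathcal W}$, the new estimate is

$$w^{t+1}=\Big[w^t-\frac{\eta_t}{n}\sum_{k=1}^n c_k^t\,g_k^t\Big]_{\mathcal W}. \tag{4}$$

*CGC* uses $c_k^t=\min\{1,\tau/N(g_k^t)\}$, where $\tau$ is the $(n-f)$-th smallest norm. When $\tau=0$ we skip the update, whereas [7] terminates. *Normalization* uses $c_k^t=1/N(g_k^t)$. Both leave zero reports at zero, and neither is affected by the shuffle. For elimination rules, the shuffle only breaks ties at random.

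Let $G$ be the largest $N$-norm of an honest report over $\mathcal W$. A filter has *step bound* $\ell>0$ if

$$\eta_t\,c_k^t\,N(g_k^t)\le\ell\quad\text{for all }k,t$$

whenever all reports have norm at most $G$. Clipping and elimination have $\ell=G\sup_t\eta_t$, and normalization has $\ell=\sup_t\eta_t$.

## 3 Fault-Tolerance Property

**Assumption 1:** The vectors $x_i$ are nonzero and span $\mathbb R^d$.

This holds throughout and gives $0<\gamma(X,N)\le1$. We use the following notation.

- $B_N$ is the unit ball of $N$, and $R=\max_{x\in B_N}\|x\|$.
- $D$ is the Euclidean diameter of $\mathcal W$.
- $\bar\xi=\frac1m\sum_i|\xi_i|/N(x_i)$.
- $\bar w^T=\frac1T\sum_{t<T}w^t$.
- A *box* is a product of intervals in some orthonormal basis.

**Theorem 1.** *Let $\alpha^*=\alpha^*(X,N)$ and $\varepsilon>0$.*

*(a) If $f/n\le\alpha^*-\varepsilon$, then against any Byzantine behavior, normalization with $\eta_t=D/(R\sqrt T)$ satisfies*

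$$\mathbb E\,N_*(\bar w^T-w^*)\le\frac1\varepsilon\Big(2\bar\xi+\frac{DR}{\sqrt T}\Big). \tag{5}$$

*(b) Suppose $f/n\ge\alpha^*+2\varepsilon$. Let $u$ attain the minimum in (3), with its sign chosen so that $\langle u,w^0-w^*\rangle\ge0$. Let $\mathcal W$ be a box with an edge parallel to $u$. Any $f$ workers have a strategy such that, for every $N$-filter with step bound $\ell$ and every $T$,*

$$\mathsf{Prob}\Big(\langle u,w^t-w^*\rangle\ge\langle u,w^0-w^*\rangle-\varepsilon\ell\ \text{ for all }t\le T\Big)\ge1-2Te^{-2\varepsilon^2n}. \tag{6}$$

*For any other $\mathcal W$, the same holds until the projection first alters an update.*

Below the threshold, the error on noiseless data therefore tends to zero. Above it, even on noiseless data, $e^{\varepsilon^2n}$ iterations reduce the error in direction $u$ by less than one step bound, with high probability. The attack needs no knowledge of the weight function or of the honest workers' current samples.

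For the 2-norm and a unit vector $u$, we have $|\langle u,x_i\rangle|/\|x_i\|\ge\langle u,x_i\rangle^2/\mu$. Hence $\gamma\ge\lambda/\mu$, and $\alpha^*$ always exceeds the bound (2).

For example, let the $x_i$ range over $\{\pm1\}^d$ with $d\ge2$. The sharp Khintchine inequality [15] says that $\min_{\|u\|=1}\frac1m\sum_i|\langle u,x_i\rangle|=1/\sqrt2$. Thus $\alpha^*=1/(1+\sqrt{2d})$, compared with $1/(1+2d)$ in (2).

We next choose the norm.

**Theorem 2.** *Let $\beta>0$. Some norm satisfies $\gamma(X,N)\ge\beta$ if and only if the following linear system in the unknowns $a_i,z_{ij}$ is feasible:*

$$a_i\ge1,\qquad |z_{ij}|\le a_i,\qquad \beta a_jx_j=\frac1m\sum_{i=1}^m z_{ij}x_i\qquad(1\le i,j\le m). \tag{7}$$

*Given a solution, the norm with unit ball $\operatorname{conv}\{\pm a_ix_i\}$ is such a norm.*

For rational data, bisection on $\beta$ finds a norm whose threshold is within $\delta$ of the best, in time polynomial in the input size and $\log(1/\delta)$. The labels $Y_i$ are not needed. The gain can be unbounded: for the two points $(1,\pm\delta)$, the 2-norm has $\gamma\le\delta$, while (7) is feasible with $\beta=1/2$.

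**Theorem 3.** *For $d\ge2$, let $\gamma_d$ be the supremum of $\gamma(X,N)$ over all data sets and norms on $\mathbb R^d$. Then*

$$\gamma_d\le\frac{2+(d-1)\sqrt{d+2}}{d(d+1)}, \tag{8}$$

*and this bound is attained for $d=2,3,7,23$. Moreover, $\sqrt d\,\gamma_d\to1$. If only the 2-norm is allowed, the supremum is $\mathbb E|U_1|\sim\sqrt{2/(\pi d)}$, where $U$ is uniform on the unit sphere.*

In those four dimensions, the largest thresholds are as follows.

| $d$ | 2 | 3 | 7 | 23 |
|---|---|---|---|---|
| $\max\alpha^*$ | $2/5$ | $(1+\sqrt5)/(7+\sqrt5)$ | $5/19$ | $14/83$ |

In the plane, the maximum is attained by a norm whose unit ball is a regular hexagon. The 2-norm cannot exceed $2/(2+\pi)\approx0.389$.

For the next result, call an honest report *$b$-local* if it is determined by $w^t$ and $b$ fresh independent uniform indices, and lies in the span of the corresponding $x_i$. Examples are mini-batch gradients and the displacement after $b$ local SGD steps, for any costs of the form $L_i(\langle x_i,w\rangle)$.

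**Theorem 4.** *(a) Suppose honest reports are $b$-local and*

$$\frac fn\ge\frac{\sqrt b}{\sqrt b+\sqrt d}+2\varepsilon.$$

*Then, for every data set and every norm, the conclusion of Theorem 1(b) holds for some $u$ with $N_*(u)=1$.*

*(b) Let the data be noiseless, with the $x_i$ ranging over $\{\pm1\}^d$. For mini-batch gradients of size $b$ and the 2-norm, Theorem 1(a) holds with $\gamma$ replaced by $b/\sqrt{(b+2)(d+b-1)}$.*

Tolerating a ratio $f/(n-f)=\beta$ for large $n$ thus requires $b\ge\beta^2d$ on every data set. On the cube, $b=(1+o(1))\beta^2d/(1-\beta^2)$ suffices.

Finally, we return to CGC with one sample per worker.

**Theorem 5.** *Let the data be noiseless.*

*(a) Suppose $f/n<1/(1+\mu/\lambda)$, and put $\kappa=\lambda-(f/n)(\lambda+\mu)>0$. Then CGC in the 2-norm, with $\eta_t=\kappa/\mu^2$, satisfies*

$$\mathbb E\|w^t-w^*\|^2\le(1-\kappa^2/\mu^2)^t\,\|w^0-w^*\|^2.$$

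*(b) Let $d\ge2$, let $N$ be any norm, and suppose $f/(n-f)\ge(1+\varepsilon)/d$. There is a ray from $w^*$ such that, for every $w^0\in\mathcal W\setminus\{w^*\}$ on it, faulty workers who see the current honest reports can hold CGC at $w^0$ for $T$ iterations with probability at least $1-CTe^{-cn}$. The constants $C,c>0$ depend only on $\varepsilon$, $N$ and the empirical distribution of the $x_i$.*

Part (b) concerns the regime of many workers per distinct data point. In that regime the threshold of CGC on the cube is exactly $1/(d+1)$, which is smaller than $\alpha^*$ by a factor of order $\sqrt d$.

### 3.1 Proof of Theorem 1

Write $e^t=w^t-w^*$, and let $\mathcal F_t$ be the history before iteration $t$.

**Part (a).** Let $\bar g^t$ be the average of the normalized reports, so that $\|\bar g^t\|\le R$. By (1), an honest normalized report equals $\operatorname{sign}(z-\xi_i)\,x_i/N(x_i)$, where $z=\langle x_i,e^t\rangle$. Also,

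$$z\operatorname{sign}(z-\xi_i)\ge|z-\xi_i|-|\xi_i|\ge|z|-2|\xi_i|.$$

Hence the expected inner product of this report with $e^t$ is at least $\gamma N_*(e^t)-2\bar\xi$.

Apply this to $n-f$ honest workers. Each of the other $f$ normalized reports has inner product at least $-N_*(e^t)$. Since $(1-f/n)\gamma-f/n=(1+\gamma)(\alpha^*-f/n)\ge\varepsilon$,

$$\mathbb E\big(\langle e^t,\bar g^t\rangle\mid\mathcal F_t\big)\ge\varepsilon N_*(e^t)-2\bar\xi. \tag{9}$$

Projection does not increase the distance to $w^*$, so

$$\|e^{t+1}\|^2\le\|e^t\|^2-2\eta_t\langle e^t,\bar g^t\rangle+\eta_t^2R^2.$$

Summing gives $\frac1T\sum_{t<T}\langle e^t,\bar g^t\rangle\le DR/\sqrt T$. Now (5) follows from (9) and the convexity of $N_*$.

**Part (b).** We prove a more general statement, which also serves for Theorem 4.

**Lemma 1.** *Suppose an honest report is $g(\omega,w^t)$, where $\omega$ is drawn afresh from a distribution $p$ on a finite set. Suppose $g(\omega,w)$ lies in a subspace $V_\omega$ that does not depend on $w$. For $N_*(u)=1$, put*

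$$s(\omega)=\max_{x\in V_\omega\cap B_N}|\langle u,x\rangle|,\qquad \gamma=\sum_\omega p(\omega)s(\omega).$$

*If $f/n\ge\gamma/(1+\gamma)+2\varepsilon$, then the conclusion of Theorem 1(b) holds for this $u$.*

Part (b) is the case $\omega=i$ and $V_i=\mathbb Rx_i$.

*Proof.* The faulty workers will imitate the norm of each sample at a rate that grows with that sample's alignment with $u$. As a result, every observed norm signals a harmful report on average. The proof has four steps.

**Step 1: The attack.** Put $\alpha=\gamma/(1+\gamma)+\varepsilon$ and $\theta=\varepsilon(1+\gamma)$. Then

$$\gamma+\theta=\alpha(1+\gamma),\qquad 1-\theta=(1-\alpha)(1+\gamma). \tag{10}$$

Choose $v$ with $N(v)=\langle u,v\rangle=1$. To form a *decoy*, draw $\omega$ from the distribution

$$q(\omega)=p(\omega)\,\frac{s(\omega)+\theta}{\gamma+\theta},$$

and report $-N(g(\omega,w^t))\,v$.

In each iteration the faulty workers draw $K\sim\mathrm{Binomial}(n,\alpha)$. Then $\min\{K,f\}$ of them send independent decoys, and the others act honestly.

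Compare this with an *ideal* execution, in which exactly $K$ of the $n$ reports are decoys. The two executions can be coupled to agree until $K>f$ first occurs. Since $f\ge(\alpha+\varepsilon)n$, Hoeffding's inequality bounds the probability that this happens within $T$ iterations by $Te^{-2\varepsilon^2n}$.

From now on we consider the ideal execution. Given $\mathcal F_t$, its shuffled reports are independent. Each is a decoy with probability $\alpha$ and is honest otherwise.

**Step 2: Conditioning on a sample.** Let $\omega_k$ be the sample behind report $k$. The norm of the report is $N(g(\omega_k,w^t))$ whether or not it is a decoy. By (10),

$$(1-\alpha)p(\omega)=p(\omega)\frac{1-\theta}{1+\gamma},\qquad \alpha q(\omega)=p(\omega)\frac{s(\omega)+\theta}{1+\gamma}.$$

Given $\omega_k$, the report is therefore a decoy with probability $(s+\theta)/(1+s)$, where $s=s(\omega_k)$.

For a nonzero report, set $\zeta_k=-\langle u,g_k^t\rangle/N(g_k^t)\in[-1,1]$. A decoy has $\zeta_k=1$, and an honest report has $\zeta_k\ge-s$. Thus

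$$\mathbb E(\zeta_k\mid\mathcal F_t,\omega_k)\ge\frac{(s+\theta)-s(1-\theta)}{1+s}=\theta. \tag{11}$$

**Step 3: A supermartingale.** Before projection, update (4) changes $\langle u,w^t\rangle$ by

$$\Delta_t=\sum_k\pi_k\zeta_k,\qquad \pi_k=\frac{\eta_tc_k^tN(g_k^t)}n\in\Big[0,\frac\ell n\Big],$$

where the sum runs over nonzero reports.

Condition on $\mathcal F_t$, on $\omega_1,\dots,\omega_n$, and on the filter's private randomness. This fixes all the norms, and hence all the $\pi_k$. The $\zeta_k$ remain independent and satisfy (11).

Put $\sigma=2\theta n/\ell$, so that $\sigma\pi_k\le2\theta$. By Hoeffding's lemma, the conditional expectation of $e^{-\sigma\Delta_t}$ is at most

$$\prod_k\exp\big(-\sigma\pi_k\theta+\sigma^2\pi_k^2/2\big)\le1.$$

For each fixed $j$, the process $\exp(-\sigma\sum_{r=j}^{t-1}\Delta_r)$, $t\ge j$, is thus a nonnegative supermartingale starting at 1. By the maximal inequality, it ever reaches $e^{\sigma\varepsilon\ell}$ with probability at most $e^{-2\theta\varepsilon n}\le e^{-2\varepsilon^2n}$. Taking a union bound over $j$, with probability at least $1-Te^{-2\varepsilon^2n}$ we have

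$$\sum_{r=j}^{t-1}\Delta_r>-\varepsilon\ell\qquad\text{for all }0\le j<t\le T. \tag{12}$$

**Step 4: The projection.** Put $y_t=\langle u,w^t\rangle$. As long as the projection is inactive, (12) with $j=0$ gives $y_t\ge y_0-\varepsilon\ell$.

If $\mathcal W$ is a box with an edge parallel to $u$, then $y_{r+1}$ is $y_r+\Delta_r$ truncated to an interval containing $y_0$. Suppose $y_t<y_0$, and let $j<t$ be the last earlier time with $y_j\ge y_0$. No update from time $j$ to time $t$ is truncated from above. Therefore

$$y_t\ge y_j+\sum_{r=j}^{t-1}\Delta_r>y_0-\varepsilon\ell.$$

Adding the failure probabilities of Steps 1 and 3 proves (6). ∎

### 3.2 Proof of Theorem 2

For positive $a=(a_i)$, let $Z(a)=\{\frac1m\sum_iz_ix_i:|z_i|\le a_i\}$. Its support function is $\frac1m\sum_ia_i|\langle u,x_i\rangle|$, and the support function of $B_N$ is $N_*$. Writing $a_i^N=1/N(x_i)$, we obtain

$$\gamma(X,N)\ge\beta\iff\beta B_N\subseteq Z(a^N). \tag{13}$$

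Suppose these equivalent conditions hold. Then $\beta a_j^Nx_j\in Z(a^N)$ for every $j$. Scaling $a^N$ so that its entries are at least 1 gives a solution of (7).

Conversely, let $a$ solve (7), and take $B_N=\operatorname{conv}\{\pm a_ix_i\}$. The set $Z(a)$ is convex and symmetric, so $\beta B_N\subseteq Z(a)$. Also $N(a_ix_i)\le1$, so $a_i\le a_i^N$ and $Z(a)\subseteq Z(a^N)$. Now apply (13). ∎

### 3.3 Proof of Theorem 3

We use two published results.

**Lemma 2** (Ref. [1]). *Let $d\ge2$, and let $E$ be a $d$-dimensional subspace of a real Banach space. For every $\Lambda>(2+(d-1)\sqrt{d+2})/(d+1)$, there is a linear projection onto $E$ of norm at most $\Lambda$.*

**Lemma 3** (Refs. [12, 16]). *There are unit vectors $x_1,\dots,x_m\in\mathbb R^d$ with $\sum_ix_ix_i^T=(m/d)I$ and $|\langle x_i,x_j\rangle|=\varphi$ for $i\ne j$ in the following cases:*

- *$d\in\{2,3,7,23\}$, $m=d(d+1)/2$ and $\varphi=1/\sqrt{d+2}$;*
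- *$d=q^2-q+1$, $m=q^3+1$ and $\varphi=1/q$, for any odd prime power $q$.*

**Step 1: Upper bound.** This is the trace argument of [3]. Let $E=(\mathbb R^d,N_*)$ and $\hat x_i=x_i/N(x_i)$. Define $J:E\to\ell_1^m$ by $(Ju)_i=\langle u,\hat x_i\rangle/m$. By (3), the inverse of $J$ on its range has norm at most $1/\gamma$.

Embed $E$ isometrically in $\ell_\infty$. Applying the Hahn–Banach theorem in each coordinate extends this inverse to a map $\ell_1^m\to\ell_\infty$ of the same norm. Composing with the projection of Lemma 2 gives $S:\ell_1^m\to E$ with $SJ=I$ and norm at most $\Lambda/\gamma$.

Let $y_i$ be the image under $S$ of the $i$-th basis vector. Then $N_*(y_i)\le\Lambda/\gamma$ and $I=\frac1m\sum_iy_i\hat x_i^T$. Taking traces,

$$d=\frac1m\sum_i\langle y_i,\hat x_i\rangle\le\frac\Lambda\gamma.$$

This proves (8).

**Step 2: Constructions.** For the vectors of Lemma 3, we have $\sum_{i\ne j}\langle x_i,x_j\rangle x_i=(m/d-1)x_j$. Hence $a_i=1$ and $z_{ij}=\operatorname{sign}\langle x_i,x_j\rangle$ solve (7) with

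$$\beta=\frac1m\Big(1+\frac{m/d-1}{\varphi}\Big).$$

For the first family this equals the right side of (8). For the second it equals $(q^2+1)/(q^3+1)\ge1/q$.

For general $d$, take the least odd prime $q$ with $q^2-q+1\ge d$. The prime number theorem gives $q\sim\sqrt d$. Map the second family into $\mathbb R^d$ by a linear surjection that sends no $x_i$ to zero. Linear maps preserve (7), so $\gamma_d\ge1/q$. Together with (8), this gives $\sqrt d\,\gamma_d\to1$.

**Step 3: The 2-norm.** Averaging the sum in (3) over unit vectors $u$ gives $\gamma\le\mathbb E|U_1|$. Now take data sets whose empirical distributions converge to the uniform distribution on the sphere. The sums in (3) are 1-Lipschitz in $u$ and converge pointwise to $\mathbb E|U_1|$. They therefore converge uniformly, and so do their minima. ∎

### 3.4 Proof of Theorem 4

**Part (a).** Let $\omega$ be the tuple of indices and $V_\omega$ the span of its data points. By Lemma 1, it suffices to find $u$ with $N_*(u)=1$ and $\mathbb E\,s(\omega)\le\sqrt{b/d}$. This claim is invariant under the change of coordinates $x\mapsto Ax$, $u\mapsto A^{-T}u$.

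Apply John's theorem [9] to the unit ball of $N_*$. It provides coordinates in which $N_*\le\|\cdot\|$, together with vectors $u_j$ and numbers $\nu_j>0$ such that

$$N_*(u_j)=\|u_j\|=1,\qquad\sum_j\nu_ju_ju_j^T=I.$$

In particular $\sum_j\nu_j=d$, and $N\ge\|\cdot\|$ by duality.

Let $P_\omega$ be the orthogonal projection onto $V_\omega$. For $u=u_j$ we have $s(\omega)\le\|P_\omega u_j\|$. Furthermore,

$$\sum_j\nu_j\,\mathbb E\|P_\omega u_j\|^2=\mathbb E\operatorname{tr}P_\omega\le b.$$

So some $j$ has $\mathbb E\|P_\omega u_j\|^2\le b/d$, and the Cauchy–Schwarz inequality proves the claim.

**Part (b).** Let $e$ be a unit vector and let $x_1,\dots,x_b$ be independent uniform sign vectors. Put $g=\sum_j\langle x_j,e\rangle x_j$ and $S=\langle e,g\rangle=\sum_j\langle x_j,e\rangle^2$. Independence and $\mathbb E\langle x_j,e\rangle^4\le3$ give

$$\mathbb ES=b,\qquad\mathbb ES^2\le b(b+2),\qquad\mathbb E\|g\|^2=b(d+b-1).$$

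With the convention $0/0=0$, Hölder's inequality gives

$$\mathbb ES\le\Big(\mathbb E\frac S{\|g\|}\Big)^{1/2}\big(\mathbb E\|g\|^2\big)^{1/4}\big(\mathbb ES^2\big)^{1/4}.$$

Hence $\mathbb E\langle e,g/\|g\|\rangle\ge b/\sqrt{(b+2)(d+b-1)}$. By homogeneity, this supplies the bound on honest reports used to derive (9), with $\bar\xi=0$. The rest of that proof is unchanged. ∎

### 3.5 Proof of Theorem 5

Let $H$ be a set of $n-f$ honest workers. Let $h$ be the sum of their reports and $M$ the largest norm among those reports.

**Part (a).** The clipping level satisfies $\tau\le M\le\mu\|e^t\|$. At most $f$ reports from $H$ are shortened, each by at most $M-\tau$. The $f$ reports from outside $H$ have norm at most $\tau$ after clipping. The clipped sum therefore differs from $h$ by at most $f(M-\tau)+f\tau=fM$.

Since $\mathbb E(h\mid\mathcal F_t)=(n-f)\Sigma e^t$, the clipped average $\bar g^t$ satisfies

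$$\mathbb E\big(\langle e^t,\bar g^t\rangle\mid\mathcal F_t\big)\ge\kappa\|e^t\|^2,\qquad\|\bar g^t\|\le\mu\|e^t\|.$$

It follows that $\mathbb E(\|e^{t+1}\|^2\mid\mathcal F_t)\le(1-2\eta_t\kappa+\eta_t^2\mu^2)\|e^t\|^2$, which proves the claim.

**Part (b).** The numbers $\langle x_j,\Sigma^{-1}x_j\rangle$ average to $d$, so we can choose $j$ for which this number is at least $d$. Let $w^0=w^*+r\Sigma^{-1}x_j$ with $r>0$. At $w^0$, the mean honest report is $rx_j$, while the gradient of point $j$ has norm at least $d\,rN(x_j)$.

Except with probability $Ce^{-cn}$, some worker in $H$ draws the vector $x_j$, and $N(h)\le(1+\varepsilon)(n-f)\,rN(x_j)$. The latter follows from Hoeffding's inequality in each coordinate. By scaling, the constants do not depend on $r$. On this event,

$$N(h)\le fd\,rN(x_j)\le fM.$$

Enlarging $C$ if necessary, we may assume $f\ge2$. Then every $z$ with $N(z)\le f$ is a sum of $f$ vectors of norm 1, by induction on $f$. For $f=2$, the function $y\mapsto N(z-y)$ on the connected unit sphere takes the values $|N(z)-1|\le1$ and $N(z)+1\ge1$, so it takes the value 1. For $f\ge3$, subtract a unit vector along $z$ (any unit vector if $z=0$), which leaves a vector of norm at most $f-1$.

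The faulty workers can thus send $f$ vectors of norm exactly $M$ with sum $-h$. At least $f+1$ reports then have the maximal norm $M$, so nothing is clipped and the update is zero. A union bound over $T$ iterations completes the proof. ∎

## 4 Summary

Filters that weight gradients by their $N$-norms have the exact fault-tolerance threshold $\alpha^*(X,N)$, and normalization attains it. The norm can be optimized by linear programming, but no norm or data set lifts the threshold above $1/(1+\sqrt d)$. CGC can fall short of the threshold by a factor of order $\sqrt d$.

The impossibility result applies to a fixed norm and to horizons exponential in $n$. It does not cover methods that track individual workers over time [10] or inspect the directions of the current gradients [2]. We do not claim that the dependence on noise in (5) is optimal.
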